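# The Adjusted Winner Procedure: Equilibria via Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusted Winner is a procedure of Brams and Taylor for dividing goods between two players. Aziz, Brânzei, Filos-Ratsikas and Frederiksen determined when it has exact or approximate pure Nash equilibria, and how fair and efficient the exact ones are. We give a simpler, self-contained proof of their results. It rests on one explicit deviation: mix the opponent's report with an $\epsilon$ fraction of your own true valuation. With continuous strategies, this is an $\epsilon$-best response to every report, under every tie-breaking rule.

For continuous strategies, the proof shows that every pure equilibrium is Pareto optimal and attains $3/4$ of the maximum social welfare. For discrete strategies with informed tie-breaking, we show that Pareto optimality can fail, but every pure equilibrium still attains $3/4$ of the welfare of the truthful outcome.

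## 1 Introduction

The *Adjusted Winner* procedure [3] asks two players to distribute points over a set of divisible items. Its outcome is envy-free, equitable and Pareto optimal for the declared points. Since a player may gain by misreporting, one wants to know which guarantees hold in equilibrium.

Aziz, Brânzei, Filos-Ratsikas and Frederiksen [2] answered this question. Their central step fixes a permutation of the items and perturbs each coordinate of a report, so as to induce that permutation while controlling the split item. The perturbation must meet four conditions in each of two cases. It is used again for exact existence and for Pareto optimality, where it is combined with an exchange lemma. Non-existence requires a separate four-case analysis for continuous strategies and a computer search for discrete ones. We know of no later simplification.

We read each player's report as a price vector faced by the other player. This viewpoint is old.

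- Sobel [7] showed that constrained equal-income competitive allocations are equilibrium outcomes when two bargainers may distort their utilities.
- Kıbrıs [5] identified the outcomes of linear-strategy equilibria of such games with the constrained Walrasian allocations.
- Adsul et al. [1] showed that equilibria of the two-buyer Fisher market game are symmetric and Pareto optimal. They use mixtures of the two true valuations as common equilibrium strategies, and construct deviations by iterated perturbation.

Lemma 3 below is the counterpart of these results for Adjusted Winner. We do not use any of them in our proofs.

### 1.1 Contributions

We reprove the equilibrium results of [2] (Theorems 4–12 of the arXiv version), collected in one statement.

**Main Theorem.**

1. *Under lexicographic tie-breaking, pure Nash equilibria may fail to exist, with continuous or with discrete strategies.*
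2. *Under any tie-breaking rule and for any $\epsilon>0$, an $\epsilon$-Nash equilibrium exists with continuous strategies, and with discrete strategies for a suitable number of points.*
3. *Under informed tie-breaking, a pure Nash equilibrium exists in both variants.*
4. *Pure Nash equilibria are envy-free. With continuous strategies they are Pareto optimal. Under informed tie-breaking the Price of Anarchy is $4/3$ in both variants.*

The simplification is Lemma 2: against a report $x$, a player with valuation $b$ obtains at least a $1-\epsilon$ fraction of the best possible utility by reporting $(1-\epsilon)x+\epsilon b$. Its proof compares the outcome with one other allocation. It does not track the order of the items or the split item. Table 1 shows what this replaces.

| Result | Proof in [2] | Proof here |
|---|---|---|
| Non-existence, continuous | four cases | the sign of one product (Theorem 1) |
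| $\epsilon$-equilibria, continuous | perturbations realizing each permutation | an explicit profile (Theorem 2) |
| Non-existence, discrete | computer search | a check by hand (Theorem 3) |
| $\epsilon$-equilibria, discrete | order-preserving rational approximation | the same explicit profile (Theorem 4) |
| Exact equilibria | the perturbation lemma | greedy choice (Theorem 5) |
| Pareto optimality | perturbation and exchange lemmas | adding two costs (Theorem 7) |

*Table 1: Comparison of the proofs.*

Two points about part 4 need comment. First, the abstract of [2] compares equilibria with the maximum welfare, while its Theorem 12 compares them with the truthful outcome. For continuous strategies we prove the stronger form. Second, the efficiency theorems of [2] do not name a strategy space, but their proofs use continuity. We show that Pareto optimality is false for discrete strategies, and prove the discrete Price of Anarchy bound separately. These arguments and the hand check for Theorem 3 are in the appendices, and nothing else depends on them.

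From [2] we keep the ordered description of the procedure, the idea that Bob copies or nearly copies a truthful Alice, the bound on Alice's deviations in that situation, the proof of envy-freeness, and the tight welfare example.

## 2 Background

Alice and Bob divide $m$ divisible items. Their true *valuations* $a,b\in\mathbb R^m$ have positive entries summing to $1$. A *bundle* is a vector in $[0,1]^m$. An *allocation* $(w,z)$ gives a bundle $w$ to Alice and the remainder $z=\mathbf 1-w$ to Bob. Their utilities are $a\cdot w$ and $b\cdot z$, and the sum is the *social welfare*.

An allocation is *equitable* if the utilities are equal, and *Pareto optimal* if neither can be raised without lowering the other. It is *envy-free* if neither player prefers the other's bundle, which here means that both utilities are at least $1/2$.

The *strategies* of Alice and Bob are reported valuations $x$ and $y$. In the *continuous* variant any valuation may be reported. In the *discrete* variant with $P$ points, all true and reported values are multiples of $1/P$. A profile $(x,y)$ is an *$\epsilon$-Nash equilibrium* if neither player can gain more than $\epsilon$ in true utility by changing their report. It is a *pure Nash equilibrium* if this holds with $\epsilon=0$.

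### 2.1 The Adjusted Winner Procedure

The procedure lists the items by decreasing ratio $x_i/y_i$. Alice receives an initial segment $w$ of the list, possibly ending inside an item, and Bob receives the rest $z$. The boundary is at the unique point where
$$x\cdot w=y\cdot z.$$
We call this common number $v$ the *declared value*.

A *tie-breaking rule* orders items with equal ratios. The *lexicographic* rule puts lower indices first. Under the *informed* rule a fixed player, say Bob, chooses an order of the tied items that maximizes his true utility. Unless a rule is named, our statements hold for every rule.

## 3 Characterizations

We start with the standard weighted-sum description of the outcome.

**Lemma 1.** *For any reports $x,y$ with declared value $v$, there is $\theta>0$ such that every allocation $(w',z')$ satisfies*
$$x\cdot w'+\theta\, y\cdot z'\le(1+\theta)v. \tag{1}$$
*Moreover $v\ge1/2$, with equality only if $x=y$.*

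*Proof.* Let $\theta$ be the ratio of an item at the boundary. The procedure gives Alice every item with $x_i>\theta y_i$ and Bob every item with $x_i<\theta y_i$. So it maximizes the left side of (1), and the maximum is $(1+\theta)v$. Halving every item gives $v\ge1/2$. If $v=1/2$, halving is also a maximizer, so $x=\theta y$ and hence $x=y$. ∎

Now regard Alice's report $x$ as prices. A bundle $z$ *costs* $x\cdot z$, and is *affordable* if it costs at most $1/2$. The value to Bob of a best affordable bundle is
$$D_b(x)=\max\{\,b\cdot z : z\in[0,1]^m,\ x\cdot z\le 1/2\,\}.$$
Half of everything is affordable, so $1/2\le D_b(x)\le1$. Since leftover money can always buy something of positive value,
$$x\cdot z<1/2\quad\Longrightarrow\quad b\cdot z<D_b(x). \tag{2}$$
Define $D_a(y)$ for Alice in the same way.

**Lemma 2.** *Fix Alice's report $x$.*

*(a) Whatever Bob reports, his bundle is affordable, so his utility is at most $D_b(x)$.*

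*(b) For $0<\epsilon\le1$, the report $y=(1-\epsilon)x+\epsilon b$ gives him at least $(1-\epsilon)D_b(x)$.*

*(c) Under informed tie-breaking, the report $y=x$ gives him $D_b(x)$.*

*Parts (a) and (b) also hold with the players exchanged.*

*Proof.* (a) Bob's bundle $z$ costs $s=x\cdot z=1-v\le1/2$.

(b) We have $1-s=y\cdot z\le s+\epsilon$, so $1-\epsilon\le 2s\le1$. Let $z^*$ be a best affordable bundle. By (2) it costs exactly $1/2$, so the bundle $z'=2s\,z^*$ costs the same as $z$. Giving Bob $z'$ instead of $z$ therefore leaves Alice's declared utility at $v$, and (1) yields $y\cdot z'\le y\cdot z$. Substituting for $y$ and cancelling the equal costs gives
$$b\cdot z\ \ge\ b\cdot z'\ =\ 2s\,D_b(x)\ \ge\ (1-\epsilon)D_b(x).$$

(c) All items tie, so Bob may list them by increasing $b_i/x_i$ and take the final segment $z$ of cost $1/2$. This is the greedy solution of the fractional knapsack problem [4]. Indeed, if $\beta$ is the value of $b_i/x_i$ at the boundary, then $z$ maximizes $(b-\beta x)\cdot z$ over all bundles. Hence no bundle of equal or lower cost is worth more. ∎

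**Lemma 3.** *Let $(x,y)$ be a pure Nash equilibrium. If strategies are continuous or tie-breaking is informed, then $x=y$ and Bob gets $D_b(x)$. If strategies are continuous, then also Alice gets $D_a(x)$.*

*Proof.* Bob gets $D_b(x)$, by Lemma 2(b) with $\epsilon\to0$ or by Lemma 2(c). By (2) his bundle costs exactly $1/2$. Thus $v=1/2$, and $x=y$ by Lemma 1. With continuous strategies, Lemma 2(b) applies to Alice as well. ∎

**Remark 1.** The characterizations in [2, Theorems 1–3] also follow from (1), taken at $(x,y)=(a,b)$. An allocation maximizes the smaller utility exactly when both utilities equal $v$. This is also exactly when it is equitable and Pareto optimal. Such an allocation attains equality in (1), so Alice holds all items of ratio above $\theta$ and Bob all items of ratio below $\theta$. If it splits at most one item, which is automatic when the ratios are distinct, it is the outcome of Adjusted Winner for some order of the ties.

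## 4 Equilibrium Existence

### 4.1 Lexicographic Tie-Breaking

#### 4.1.1 Continuous Strategies

Two items are enough to rule out exact equilibria.

**Theorem 1.** *With continuous strategies and lexicographic tie-breaking, no two-item instance with $a_1<b_1$ has a pure Nash equilibrium.*

*Proof.* By Lemma 3, an equilibrium has $x=y$ and gives each player at least $1/2$, so $a\cdot w\ge1/2\ge b\cdot w$. But the items tie, so item 1 comes first and $w_1>w_2$. Then $(a-b)\cdot w=(a_1-b_1)(w_1-w_2)<0$, a contradiction. ∎

Approximate equilibria can be written down directly.

**Theorem 2.** *With continuous strategies, any tie-breaking rule and $0<\epsilon\le1$, the profile $x=a$, $y=(1-\epsilon)a+\epsilon b$ is an $\epsilon$-Nash equilibrium.*

*Proof.* By Lemma 2(a) and (b), Bob can gain at most $\epsilon D_b(a)\le\epsilon$. Alice gets $v\ge1/2$. By Lemma 2(a), any bundle $w'$ she can obtain has $y\cdot w'\le1/2$, and so
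$$a\cdot w'=y\cdot w'+\epsilon(a-b)\cdot w'\le 1/2+\epsilon. \qquad ∎$$

#### 4.1.2 Discrete Strategies

The next instance is the one checked by computer in [2], with two of Bob's values exchanged to make it symmetric. Appendix A verifies it by hand.

**Theorem 3.** *With $7$ points and lexicographic tie-breaking, the instance $a=(1,1,2,3)/7$, $b=(3,2,1,1)/7$ has no pure Nash equilibrium.*

The profile of Theorem 2 needs no rounding.

**Theorem 4.** *Let $a,b$ have denominator $P$, let $\epsilon>0$, and let $N\ge1/\epsilon$ be an integer. Under any tie-breaking rule, the discrete game with $NP$ points has an $\epsilon$-Nash equilibrium.*

*Proof.* Both $a$ and $((N-1)a+b)/N$ have denominator $NP$. By Theorem 2, no deviation from this profile gains more than $1/N$. ∎

### 4.2 Informed Tie-Breaking

**Theorem 5.** *Under informed tie-breaking, $(a,a)$ is a pure Nash equilibrium in both variants.*

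*Proof.* Alice gets $1/2=D_a(a)$, and Bob gets $D_b(a)$ by Lemma 2(c). By Lemma 2(a), neither can get more. ∎

## 5 Efficiency and Fairness of Equilibria

All properties in this section refer to the true valuations.

**Theorem 6.** *In both variants, every pure Nash equilibrium is envy-free.*

*Proof.* By Lemma 1, either player can secure $1/2$ by reporting truthfully. ∎

Pareto optimality follows by the usual argument for the first welfare theorem.

**Theorem 7.** *With continuous strategies, every pure Nash equilibrium is Pareto optimal.*

*Proof.* By Lemma 3, the players get $D_a(x)$ and $D_b(x)$ at common prices $x$. Suppose an allocation gives each of them at least as much. By (2), each of its bundles costs at least $1/2$. The two costs sum to $1$, so both bundles are affordable, and neither player gains. ∎

As in [2], the *Price of Anarchy* [6] is the supremum, over instances and their pure Nash equilibria, of the welfare of the truthful outcome divided by the equilibrium welfare. Let $\mathrm{OPT}\in[1,2]$ denote the maximum welfare of any allocation.

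**Theorem 8.** *With continuous strategies, every pure Nash equilibrium has welfare at least $(1+\mathrm{OPT})/2\ge\frac34\mathrm{OPT}$. Under informed tie-breaking, the Price of Anarchy of this variant is exactly $4/3$.*

*Proof.* Let $x$ be the common report, and let $(w^*,z^*)$ have welfare $\mathrm{OPT}$. One of its bundles, say $z^*$, costs at least $1/2$. Choose $\lambda\in[1/2,1]$ so that $\lambda z^*$ costs exactly $1/2$. Both bundles of the allocation
$$\lambda\,(w^*,z^*)+(1-\lambda)\,(\mathbf 1,\mathbf 0)$$
are then affordable. By Lemma 3, the equilibrium welfare is at least
$$\lambda\,\mathrm{OPT}+(1-\lambda)\ \ge\ \frac{1+\mathrm{OPT}}2\ \ge\ \frac34\,\mathrm{OPT}.$$

For tightness, take $a=(1-\delta,\delta)$ and $b=(\delta,1-\delta)$ with $0<\delta<1/2$. The truthful outcome has welfare $2-2\delta$. The equilibrium $(a,a)$ gives Alice $1/2$, so its welfare is at most $3/2$. Let $\delta\to0$. ∎

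The discrete variant is treated in Appendix B.

**Theorem 9.** *With discrete strategies and informed tie-breaking, a pure Nash equilibrium need not be Pareto optimal. The Price of Anarchy, taken over all numbers of points, is still $4/3$.*

Theorems 1–9 together give the Main Theorem.

## 6 Future Work

For discrete strategies, we compare equilibria only with the truthful outcome. We do not know whether they always attain $\frac34\mathrm{OPT}$ under informed tie-breaking.

## Appendix A: Proof of Theorem 3

We count in points, so $a=(1,1,2,3)$ and $b=(3,2,1,1)$. Write $r_i=x_i/y_i$, and call $x_i+y_i$ the *weight* of item $i$. The boundary condition says that each player receives total weight $7$. Reversing the items and exchanging the players is a symmetry of the game. Suppose $(x,y)$ is an equilibrium.

**Step 1: $r_4>r_1$.** Each player gets at least $7/2$ by Theorem 6, and $b_i\ge a_i/3$ for all $i$. If Alice holds all of an item $j\in\{1,2\}$, she needs a further $5/2$ from other items. Bob then gets at most $7-b_j-5/6$. For $j=1$ this is below $7/2$, so Bob has a share of item 1. By symmetry Alice has a share of item 4. Thus item 4 precedes item 1, which requires $r_4>r_1$.

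**Step 2: Bob has a share of item 2.** Suppose not. By Step 1 he gets at most $25/6$. The table shows what he gets from two particular reports, whatever $x_3$ and $x_4$ are.

| | Bob's report | $x_2=1$ | $x_2=2$ | $x_2=3$ | $x_2=4$ |
|---|---|---|---|---|---|
| $x_1=1$ | $(2,3,1,1)$ | $5$ | $23/5$ | $14/3$ | $5$ |
| $x_1=2$ | $(3,2,1,1)$ | $22/5$ | $4$ | $4$ | – |

All entries other than $4$ exceed $25/6$. Hence $x_1\ge2$ and $x_1+x_2\ge4$, so $x_4\le2$. If Bob held all of item 3, symmetry would give $y_4\ge2$ and $y_1\le2$. Then $r_4\le1\le r_1$, contrary to Step 1.

So Alice has shares of items 2, 3 and 4. Item 1 is therefore last, with strictly smallest ratio, and $y_1>x_1$. Bob gets at most item 1 and a proper part of one of items 3 and 4, worth less than $4$ in total. The table now excludes $x_1=2$, leaving $x_1=3$ and $y_1=4$. Then item 1 has weight $7$, and Bob gets only $3<7/2$, a contradiction.

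**Step 3: The remaining profiles.** Bob has shares of items 1 and 2, and by symmetry Alice has shares of items 3 and 4. So $\min(r_3,r_4)>\max(r_1,r_2)$. Either $r_1,r_2<1$ or $r_3,r_4>1$, and in both cases $y_1+y_2\ge x_1+x_2+2$. By symmetry we may assume that items 1 and 2 have total weight at most $7$. Then $x_1=x_2=1$ and $y_1+y_2\in\{4,5\}$.

If $y_1+y_2=5$, Bob gets exactly items 1 and 2. He gets more from a report $(2,2,y_3',y_4')$ with $y_3'\le x_3$ and $y_4'\le x_4$, which keeps those items last and lowers their weight to $6$.

If $y_1+y_2=4$, write $\{3,4\}=\{k,l\}$ with $y_k=2$ and $y_l=1$. Since $r_k>\max(r_1,r_2)\ge1/2$, we have $x_k\in\{2,3,4\}$. Besides items 1 and 2, Bob then receives respectively $1/4$ of item $k$, $1/5$ of item $k$, or $1/2$ of item $l$. Alice can always obtain the second outcome, because $(x_k,x_l)=(3,2)$ makes $r_3,r_4>1\ge r_1,r_2$. She strictly prefers it, since $a_k/5<\min(a_k/4,a_l/2)$. So $(x_k,x_l)=(3,2)$.

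Bob now reports $y_1'=y_2'=y_l'=2$ and $y_k'=1$. He receives items 1 and 2 and $1/4$ of item $l$. As $b_k=b_l$, this is a strict gain, a contradiction. ∎

## Appendix B: Proof of Theorem 9

**Pareto optimality can fail.** Counting in points, take $P=9$, $a=(2,5,2)$, $b=(1,2,6)$ and $x=y=(2,3,4)$. By Lemma 2, Bob receives his unique best affordable bundle $(0,\frac16,1)$ and cannot improve. Alice gets $37/6$. Giving Bob $(\frac13,0,1)$ instead keeps his utility and raises hers to $38/6$.

It remains to check that Alice cannot improve. Let her report $y+d$ with $d\ne0$, and let $(w,z)$ be the outcome. The first item in the list has $d_i\ge1$. We may assume she gets all of it, since otherwise her utility is below $5$. The last item has $d_j\le-1$ and weight $2y_j+d_j\le7<9$, so Bob gets all of it.

Either all of Alice's items have $d_i\ge0$ or all of Bob's have $d_i\le0$. In both cases $d\cdot w=-d\cdot z\ge1$. The boundary condition $(2y+d)\cdot w=9$ then gives $y\cdot w\le4$. Hence $a\cdot w\le y\cdot w+2\le6<37/6$.

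**The Price of Anarchy.** The lower bound is the example in Theorem 8 with $\delta=1/P$. For the upper bound, consider an equilibrium with utilities $p$ for Alice and $q$ for Bob. By Lemma 3 it has the form $(x,x)$, and $q=D_b(x)$. Let $(w^*,z^*)$ be the truthful outcome, with common utility $V$. Put $\eta=1-V$ and $c=x\cdot w^*$. We show that $p+q\ge3V/2$.

If $c\ge1/2$, then $z^*$ is affordable, so $q\ge V$, while $p\ge1/2\ge V/2$. Now assume $c<1/2$. Scaling $z^*$ down to cost $1/2$ gives
$$q\ge\frac{V}{2(1-c)}=\frac V2+\frac{Vc}{2(1-c)}. \tag{3}$$

By (1), the declared value of a profile is at least the smaller declared utility in any allocation. Apply this to the profile $(a,x)$, giving Alice $w^*/K$ with $K=\max(1,V+c)$. It shows that she secures $V/K$ by reporting truthfully, so $p\ge V/K$.

*Case 1: $c\ge1/3$.* Here $K\le1+c$, so $p+q\ge V\frac{3-c}{2(1-c^2)}\ge\frac{3V}2$.

*Case 2: $c\le2\eta$.* Here $K\le1+c/2$, so $p\ge V(1-c/2)$. By (3), $q\ge V(1+c)/2$, and the bound follows.

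*Case 3: $2\eta<c<1/3$.* Let Alice report the rounded midpoint $x'=(a+x+e)/2$. Here $e_i=\pm1/P$ where $P(a_i+x_i)$ is odd, and $e_i=0$ elsewhere. The number of odd coordinates is even, and we use each sign equally often, so $x'$ is a valid report. Replacing $e$ by $-e$ if necessary, assume $e\cdot z^*\le0$. Since $2\eta=a\cdot z^*+b\cdot w^*\ge m/P$, every bundle $w$ satisfies $e\cdot w\le m/(2P)\le\eta$.

Put $\lambda=2/(3(1-c)+\eta)\le1$, and consider giving Bob $\lambda z^*$. His declared utility is $\lambda(1-c)$. Alice's is at least $1-\lambda(\eta+1-c)/2=\lambda(1-c)$. So the profile $(x',x)$ has declared value $v\ge\lambda(1-c)$, that is, $3v\ge2-\lambda\eta$.

Alice's bundle $w$ at this profile satisfies $x'\cdot w=v$ and $x\cdot w=1-v$. Therefore
$$p\ \ge\ a\cdot w\ =\ 3v-1-e\cdot w\ \ge\ V-\lambda\eta\ \ge\ V-\frac{c}{3(1-c)}.$$
In this case $V>5/6$, so adding (3) gives $p+q\ge3V/2$. ∎
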